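# When Do Collisions Cause Polysemanticity? A Proof of the $n^2/4m$ Law for the Full Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron can come to represent unrelated features even when the network has neurons to spare. Lecomte et al. (2023) named this *incidental polysemanticity*. They predicted heuristically that an $\ell_1$-regularized ReLU autoencoder with $n$ features and $m$ neurons ends training with about $n^2/4m$ polysemantic neurons. We prove this law, including its constant, for the full gradient flow with interference between features. We identify the polysemantic neurons from the initialization, obtain a law of large numbers and a Poisson limit, and find the exact constants in the speed of sparsification. The results cover every width $m\ge n^{1+\epsilon}$ when the ratio of the penalty to the initialization scale is a suitable multiple of $\sqrt{\log m}$. At constant ratio they cover $m\ge n^{4+\epsilon}$.

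## 1. Introduction

Polysemantic neurons make trained networks hard to interpret. The usual explanation is a shortage of dimensions (Elhage et al., 2022). Lecomte et al. (2023) proposed a mechanism that needs no shortage. A sparsity penalty drives each feature onto the neuron that it favored at initialization, and two features sometimes favor the same neuron. If their weights have opposite signs, the collision is *benign* and the neuron keeps both. If the signs agree, it is *malign* and interference breaks it up. A birthday count then suggests $n^2/4m$ polysemantic neurons.

Their support for this count is an informal argument and experiments. Their other prediction, that an encoding has $\ell_1$ norm $\Theta(1/\lambda t)$ at time $t$ under penalty $\lambda$, is derived with interference switched off and under an approximate balance condition. We know of no later proof of either prediction for the full dynamics; see Shi et al. (2026) for a survey. Related rigorous work treats optimal losses under superposition (Basu Roy Chowdhury & Weiner, 2026), feature recovery by sparse autoencoders (Chen et al., 2025), and $\ell_1$ descent of a single vector on the sphere (Bai et al., 2018).

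### 1.1 From a heuristic to a theorem

The main obstacle is that interference does not stay weak. An encoding with $s$ nonzero weights has weights of size about $s^{-1/2}$, so one shared neuron can exert a force of about $s^{-3/2}$. This beats the penalty once $s<\lambda^{-2/3}$. Weights that had reached zero can then be *revived*, with exactly the sign needed to create a new polysemantic neuron. The informal argument assumes that revival does not happen.

We allow revival and show that its effects die out. This gives two improvements.

- **The count.** Up to an expected $o(n^2/m)$ errors, the polysemantic neurons are exactly the benign collisions present at initialization. This determines the mean, the typical value and the Poisson limit of their number.
- **The speed.** With interference on, a typical encoding has $\ell_1$ norm $(1+o(1))/\lambda t$ and $(2+o(1))/(\lambda t)^2$ nonzero weights.

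We do not cover all the parameters considered by Lecomte et al. Under their scaling, with initialization scale $\Theta(m^{-1/2})$ and $\lambda\le m^{-1/2}$, we need $m\ge n^{4+\epsilon}$, where collisions are rare. To reach widths with many collisions, we raise the penalty or lower the initialization scale by a factor of order $\sqrt{\log m}$.

Section 2 states the results. Section 3 treats a single encoding, Section 4 treats collisions, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2. Counting polysemantic neurons under regularization

### 2.1 Network and data

The model is that of Lecomte et al. It maps $x$ to $\mathrm{ReLU}(WW^{\mathsf T}x)$, with $W\in\mathbb R^{n\times m}$, and is trained to reconstruct the $n$ basis vectors. Row $W_i$ is the encoding of feature $i$, and column $k$ is neuron $k$. Initially $W_{ik}=\sigma g_{ik}$, with independent standard normal $g_{ik}$. Put
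$$L=\log m,\qquad \kappa=\lambda/\sigma,\qquad s_0=me^{-\kappa^2/2},\qquad s_*=\min\{s_0,\lambda^{-2/3}\}.$$
Roughly, $s_*$ is the size of an encoding's support when revival becomes possible.

We fix $\epsilon\in(0,1/10]$, let $m\to\infty$ with $n\ge2$, and assume:

- **(A1)** $1/L\le\sigma\sqrt m\le1-\epsilon$.
- **(A2)** $m^{-3/5}\le\lambda\le\sigma\sqrt{2(1-\epsilon)L}$.
- **(A3)** $n\,s_*^{9/4}\le m^{1-\epsilon}$.

The upper limit in (A2) is natural, since the largest initial weight of an encoding is about $\sigma\sqrt{2L}$. Two families satisfy the assumptions for small $\epsilon$.

1. **The original scaling.** Take $\sigma=0.9/\sqrt m$, $m^{-3/5}\le\lambda\le m^{-1/2}$ and $n\le m^{1-\epsilon}\lambda^{3/2}$.
2. **Nearly linear widths.** For any fixed $0<\nu<1$, take $n\le m^\nu$ and $\kappa=\sqrt{2\beta L}$ with fixed $\beta\in((5+4\nu)/9,1)$. One may keep either $\sigma=0.9/\sqrt m$ or $\lambda=1/\sqrt m$.

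### 2.2 Learning dynamics and loss

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. In the normalization of Lecomte et al., the loss is
$$\tfrac14\sum_i(1-\|W_i\|^2)^2+\tfrac14\sum_{i\ne j}(W_i\cdot W_j)_+^2+\lambda\|W\|_1 .$$
Let $a_i=1-\|W_i\|^2$. Let $\Gamma_{ij}=(W_i\cdot W_j)_+$ for $i\neq j$ and $\Gamma_{ii}=0$. The interference is $F=\Gamma W$, and the gradient flow is
$$\dot W_i=a_iW_i-F_i-\lambda S_i,\qquad S_{ik}\in\partial|W_{ik}|.\tag{1}$$
Along the flow,
$$\dot a_i=-2a_i(1-a_i)+2F_i\cdot W_i+2\lambda\|W_i\|_1,\qquad F_i\cdot W_i=\textstyle\sum_j\Gamma_{ij}^2\ge0.\tag{2}$$
So rows stay bounded, and a row that starts in the open unit ball stays there. Equation (1) is a locally Lipschitz perturbation of a convex subgradient flow, so it has a unique absolutely continuous solution (Brezis, 1973).

### 2.3 Main results

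Fix $\theta\in(0,1)$. Let $P(t)$ be the set of *polysemantic* neurons at time $t$, meaning those with at least two weights of absolute value at least $\theta$.

The *favorite* neuron of feature $i$ is $\arg\max_k|g_{ik}|$. Two features *collide benignly* if they have the same favorite and opposite initial signs there. Let $B$ be the set of neurons at which this happens, and put $\Lambda=n(n-1)/4m$.

**Theorem 1 (collision law).** *Under (A1)–(A3),*
$$\mathbb E\Big[\limsup_{t\to\infty}|P(t)\,\triangle\,B|\Big]=o(\Lambda).$$
*Let $N$ be either $\liminf_t|P(t)|$ or $\limsup_t|P(t)|$. Then $\mathbb EN\sim\Lambda$, and:*

- *if $\Lambda\to\infty$, then $N/\Lambda\to1$ in probability;*
- *if $\Lambda\to c\in(0,\infty)$, then $N$ converges in distribution to $\mathrm{Poisson}(c)$;*
- *if $\Lambda\to0$, then $\Pr(N\ge1)\sim\Lambda$.*

Let $f_k$ be the $k$th basis vector of $\mathbb R^m$. Let $w_\lambda=1-O(\lambda)$ be the largest root of $w-w^3=\lambda$.

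**Theorem 2 (speed of sparsification).** *Under (A1)–(A3), the following holds for any given feature $i$ with probability $1-o(1)$. The encoding $W_i(t)$ converges to $\mathrm{sign}(g_{ik})w_\lambda f_k$, where $k$ is its favorite. Uniformly for $m^{\epsilon}/(\lambda\sqrt{s_0})\le t\le m^{-\epsilon}/\lambda$,*
$$\|W_i(t)\|_1=\frac{1+o(1)}{\lambda t},\qquad \#\{k:W_{ik}(t)\ne0\}=\frac{2+o(1)}{(\lambda t)^2}.$$

## 3. How a neuron wins

Fix $\delta>0$ sufficiently small in terms of $\epsilon$, and put $\eta=m^{-\delta}$. The symbols $\lesssim$ and $\tilde O$ hide factors $L^{O(1)}$. Constants may depend on $\epsilon,\delta,\theta$, and $m$ is always large. Define
$$s(x)=me^{-x^2/2},\qquad M_p(x)=m\,\mathbb E(|g_{11}|-x)_+^p\quad(p=0,1,2),$$
where $y_+^0$ means $\mathbf 1[y>0]$. Put $b=\sqrt{2L}$, and define $x_1>0$ by $s(x_1)=\eta^{-4}$. Standard Gaussian tail estimates give
$$M_p(x)\asymp s(x)(1+x)^{-p-1},\qquad |(\log M_p)'(x)|\le C(1+x).\tag{3}$$
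Also $M_2'=-2M_1$. As $x\to\infty$, we have $M_1\sim xM_2/2$ and $M_0\sim x^2M_2/2$.

With probability $1-O(m^{-5})$, the initialization has the following properties.

- **(G1)** $\|g\|_\infty\le4\sqrt L$.
- **(G2)** $\sum_k(|g_{ik}|-x)_+^p=(1\pm\eta)M_p(x)$ for all $i$, $p$ and $x\in[0,x_1]$.
- **(G3)** For $x\in[0,b]$, each column has $\lesssim1+ns(x)/m$ entries with $|g_{ik}|>x$. Any two rows have such entries in $\lesssim1+s(x)^2/m$ common columns.

The first is a union bound. The others follow from Bernstein's inequality for the truncated variables on a fine grid of $x$, and from monotonicity in $x$. We work on this event unless we say otherwise. On it, all rows start in the open unit ball.

**Changing the clock.** Let
$$\rho_i=\sigma\exp\!\int_0^ta_i,\qquad U_i=W_i/\rho_i,\qquad v_i=\lambda/\rho_i,\qquad\tau_i=\int_0^tv_i.$$
Then $\rho_i$ is increasing, $U(0)=g$, and
$$\dot U_{ik}=-v_i\,(S_{ik}+F_{ik}/\lambda).\tag{4}$$
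Call a row *free* if $F_i=0$. For a free row, (4) is soft thresholding with threshold $\tau_i$. This description of the $\ell_1$ flow is standard (see Latz, 2022), and it makes explicit the common affine motion of the weights found by Lecomte et al.

**Lemma 3.** *Suppose row $i$ is free from time $t_1$ on. Every entry that is not largest in absolute value at $t_1$ vanishes in finite time. If $|W_{ik}(t_1)|$ exceeds all other absolute values in the row by $2\lambda$, then $W_i\to\mathrm{sign}(W_{ik}(t_1))w_\lambda f_k$.*

*Proof.* While a smaller entry is nonzero, its gap to the largest entry of $U_i$ is constant. Since $\|W_i\|<1$, this bounds $\rho_i$. So $\tau_i$ grows at least linearly, and the entry vanishes. Until then its gap in $W_i$ only grows. In the second claim, the survivor therefore has size $w\ge2\lambda$ when the last other entry vanishes. It then obeys $\dot w=w-w^3-\lambda$. ∎

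**One clock for all encodings.** Define a deterministic reference solution by
$$a=1-\rho^2M_2(\tau),\qquad\dot\rho=a\rho,\qquad\dot\tau=v=\lambda/\rho,\qquad\rho(0)=\sigma,\quad\tau(0)=0.$$
We abbreviate $s(\tau(t))$ to $s$. The next two lemmas are proved in Appendix A.

**Lemma 4.**

*(a) We have $0<a<1$, $\tau\to\infty$ and $\tau\ge\kappa(1-e^{-t})$. While $\tau\le b$, we have $\rho^2s\lesssim1$.*

*(b) At $t=L^2$ we have $s\ge s_0m^{-o(1)}$. If $t\ge L^2$ and $\tau\le b$, then $a=o(1)$.*

*(c) There is a time $t_0$ with $\rho(t_0)=\eta\lambda^{1/3}$. At that time, $s_*m^{-o(1)}\le s\lesssim s_*\eta^{-2}$.*

**Lemma 5.** *Suppose that on $[0,T]$,*
$$\tau_i\le x_1,\qquad\|U_i\|^2=(1+\tilde O(\eta))M_2(\tau_i),\qquad\|U_i\|_1\ge(1-\tilde O(\eta))M_1(\tau_i).$$
*Then on $[0,T]$,*
$$\tau_i=\tau+\tilde O(\eta),\qquad\rho_i=(1+\tilde O(\eta))\rho,\qquad\int_0^T|a_i-a|\,dt\lesssim\eta.$$
*If the $\ell_1$ estimate is two-sided and $\|F_i\|_\infty\le\eta\lambda$, then also $a_i=(1+\tilde O(\eta))a$.*

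**Corollary 6.** *Suppose $\|F_i\|_\infty\le\eta\lambda$ on $[0,T]$ and $\tau(T)\le x_1-1$. Then on $[0,T]$ no entry of row $i$ changes sign,*
$$(|g_{ik}|-(1+\eta)\tau_i)_+\le|U_{ik}|\le(|g_{ik}|-(1-\eta)\tau_i)_+,\tag{5}$$
*and all conclusions of Lemma 5 hold.*

*Proof.* By (4), $|U_{ik}|$ decreases at rate $(1\pm\eta)v_i$ until it reaches zero, where it stays. This gives (5). By (G2) and (3), the hypotheses of Lemma 5 hold as long as $\tau_i\le x_1-\frac12$. Its conclusion shows that this limit is never reached. ∎

## 4. How interference settles collisions

**How long does interference stay weak?** Appendix B proves the following.

**Proposition 7.** *With probability $1-O(m^{-5})$, we have $\|F\|_\infty\le\eta\lambda$ on $[0,t_0]$.*

We work on this event too. Since $s_*\ge m^\epsilon$, Corollary 6 applies up to $t_0$. Put
$$\tau_0=\tau(t_0),\qquad x_0=\tau_0-\sqrt\eta,\qquad\bar s=s(x_0),\qquad\ell_0=b-x_0.$$
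Then
$$(|g_{ik}|-x_0-2\sqrt\eta)_+\le|U_{ik}(t_0)|\le(|g_{ik}|-x_0)_+.\tag{6}$$
Lemma 4(c) and the assumptions give $m^{\epsilon/2}\le\bar s\le m^{0.41}$, and
$$n\bar s^{9/4}\le m^{1-\epsilon/2},\qquad x_0\ge\tfrac34b,\qquad\ell_0\ge\tfrac{\epsilon}{4}b,\qquad b-x_1\le4\delta b.\tag{7}$$

**Which features still interact?** Join row $i$ to column $k$ if $|g_{ik}|>x_0$. A *cluster* is a connected component that contains a row. By (6) and uniqueness, each cluster evolves independently after $t_0$, within its own columns.

The *owner* of a column is its row with the largest $|g_{ik}|$. The other edges at that column are *contested*. The *defect* $e$ of a cluster is the Euclidean norm of the numbers $|g_{ik}|-x_0$ over its contested edges. Put $\gamma_r=2\sqrt{r-1}/r$.

**Lemma 8.** *Apart from exceptional clusters, which contain $o(\Lambda)$ rows in expectation, every cluster is of one of these types:*

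1. *a single row;*
2. *two rows sharing one column, with $e\le\ell_0+1$;*
3. *$r$ rows, where $2\le r\le9$, with at most eight contested edges and $e\le(\gamma_r-0.01)\ell_0$.*

This is proved in Appendix C.

**Benign and malign clusters.** Call a type 2 cluster *benign* if its two entries in the shared column have opposite signs, and *malign* otherwise. In a benign cluster, the free flows keep the inner product nonpositive. They therefore solve (1), and both rows are free after $t_0$.

In the other interacting clusters, revival is possible. Appendix D shows that it is temporary.

**Proposition 9.** *In every malign cluster and every cluster of type 3, the rows have disjoint supports from some finite time on.*

The idea is to collect all entries that do not belong to an owner, including revived ones, in one matrix. Interference between an owner and a non-owner can only reduce the norm of this matrix. Interference between two non-owners can increase it, but the penalty dominates that effect when $e<\gamma_r\ell_0$.

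**Proof of Theorem 1.** The failure events above contribute at most $m\cdot O(m^{-5})=o(\Lambda)$.

*Near ties.* Let $p=\Pr(|g_{11}|\ge\max_k|g_{1k}|-1/L)$. Condition on $\max_{k\ge2}|g_{1k}|$, which exceeds $4\sqrt L$ with probability at most $m^{-7}$. The bound on $(\log M_0)'$ in (3) gives $p=(1+o(1))/m$. In particular, the two largest absolute values in a row of $g$ are within $1/L$ with probability at most $mp-1=o(1)$.

*Almost all benign collisions survive.* Condition on $i,j$ colliding benignly, an event of probability $1/2m$. This does not affect the multisets of absolute values in the two rows. With probability $1-o(1)$, each row therefore has top gap at least $1/L$, top value above $x_1$, and at most $2\bar s$ edges.

The remaining edges of each row lie in uniformly random columns. So the chance of a second shared column is $O(\bar s^2/m)$, and the chance that a third row meets their columns is $O(n\bar s^2/m)$. Both are $o(1)$.

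Outside these events, $i,j$ form a cluster with one shared column and opposite signs there, so both rows are free after $t_0$. By (6), their top gaps in $W(t_0)$ are at least $\rho(t_0)/4L\ge2\lambda$. Lemma 3 puts their favorite in $P(t)$ for all large $t$. Hence $\mathbb E\limsup_t|B\setminus P(t)|=o(\Lambda)$.

*Almost nothing else survives.* A row has at most $\theta^{-2}$ entries of size at least $\theta$, so exceptional clusters contribute $o(\Lambda)$. Single rows contribute nothing. By Proposition 9, malign and type 3 clusters eventually contribute nothing.

In a benign cluster, Lemma 3 shows that the shared column can remain polysemantic only if it is maximal in both rows at $t_0$. By (6), it was then within $1/L$ of the maximum in both rows of $g$. If it is not in $B$, it is not the favorite of both. The expected number of such cases is at most $\binom n2m(p^2-m^{-2})=o(\Lambda)$. This proves the first claim.

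*The distribution.* Let $N_B$ count the pairs that collide benignly. Then $\mathbb EN_B=\Lambda$. The indicators of these pairs are pairwise independent, so $\operatorname{Var}N_B\le\Lambda$. Counting triples with a common favorite gives $\mathbb E\,|N_B-|B||=O(n^3/m^2)=o(\Lambda)$. Thus $\mathbb E|N-N_B|=o(\Lambda)$. This gives the mean, and the second moment method gives the cases $\Lambda\to\infty$ and $\Lambda\to0$.

For the Poisson case we use Theorem 1 of Arratia, Goldstein & Gordon (1989). Suppose each indicator $X_\alpha$ is independent of those outside a neighborhood of $\alpha$. Then their sum is within total variation $2(b_1+b_2)$ of the Poisson law with the same mean. Here $b_1$ sums $\mathbb EX_\alpha\,\mathbb EX_\beta$ over neighbors, including $\alpha=\beta$, and $b_2$ sums $\mathbb E[X_\alpha X_\beta]$ over distinct neighbors. Take intersecting pairs as neighbors. Both sums are $O(n^3/m^2)$, which tends to zero when $\Lambda$ is bounded. ∎

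**Proof of Theorem 2.** With probability $1-o(1)$, row $i$ is alone in its cluster and has top gap at least $1/L$. Lemma 3 then gives its limit, and Corollary 6 applies whenever $\tau\le x_1-1$.

Let $\Psi(x)=\int_0^xM_2^{-1/2}$. Then $\frac d{dt}\Psi(\tau)=\lambda/\sqrt{1-a}$. By Lemma 4(b), this is $(1+o(1))\lambda$ for $t\ge L^2$ and $\tau\le b$, while $\Psi(\tau(L^2))\le m^{o(1)}/\sqrt{s_0}$. Also $\Psi(x_1-1)=m^{-2\delta+o(1)}$. In the stated range of $t$, we therefore have $\Psi(\tau)\sim\lambda t$, $\tau\le x_1-1$ and $\tau\to\infty$.

L'Hôpital's rule gives $\Psi(x)\sim2/(x\sqrt{M_2(x)})$, and $a=o(1)$ gives $\rho\sim M_2^{-1/2}$. By (5) and (G2),
$$\|W_i\|_1\sim\rho M_1\sim\tfrac\tau2\sqrt{M_2}\sim\frac1{\lambda t},\qquad\#\{k:W_{ik}\ne0\}\sim M_0\sim\tfrac{\tau^2}2M_2\sim\frac2{(\lambda t)^2}.\qquad∎$$

## 5. Discussion and future work

Under our assumptions, polysemanticity is decided by the initialization, and it persists until the width is quadratic in the number of features. Interference and revival do not change the leading constant.

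We do not claim that the exponent $9/4$ in (A3) is optimal. The natural limit of the method is $ns_*^2\approx m$, where clusters stop being small. Under the original scaling with $\lambda\asymp m^{-1/2}$, this is $m\approx n^3$.

At smaller widths, each encoding overlaps many others when revival begins. Heuristically, they can all be revived in its winning column and together push out a benign partner. We have not proved this, and we do not know whether the constant $1/4$ survives there. The case $m=O(n)$ and the noise model of Lecomte et al. also remain open.

## A. Analysis of the common clock

**Proof of Lemma 4.** (a) The quantity $u=1-a=\rho^2M_2(\tau)$ satisfies
$$\dot u=2u(1-u-vM_1/M_2),\qquad u(0)=\sigma^2m<1.$$
So $0<u<1$, which gives $\rho^2s\lesssim1$ while $\tau\le b$. It also gives $v\ge\lambda\sqrt{M_2(\tau)}$, so $\tau\to\infty$. Since $\dot v=-av$, we have $v\ge\kappa e^{-t}$, and hence $\tau\ge\kappa(1-e^{-t})$.

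(b) The sum $\tau+v$ starts at $\kappa$, and its derivative satisfies
$$0\le\tfrac d{dt}(\tau+v)=uv\le\min\{\dot\tau,\lambda\sqrt{M_2(\tau)}\}.$$
Use the first upper bound until $\tau=L^{1/4}$. After that, the second is at most $L^{-2}$. Hence $\tau(L^2)\le\kappa+L^{1/4}+1$, which proves the first claim.

For $t\ge L^2/2$ and $\tau\le b$, we have $v\le\tau/t$, so $vM_1/M_2=O(1/L)$. Also $u\ge\sigma^2M_2(b)\ge m^{-2}$. Comparison with the logistic equation gives $u\ge1-O(1/L)$ from time $L^2$ on.

(c) When $\tau=b$, part (b) gives $t>L^2$ and $\rho\gtrsim1$. As $\sigma<\eta\lambda^{1/3}$, the time $t_0$ exists and comes earlier. At $t_0$ we have $s\lesssim\eta^{-2}\lambda^{-2/3}$. Also $\tau\ge\kappa-v=\kappa-\lambda^{2/3}/\eta$, so $s\le2s_0$. For the lower bound, (b) gives $s\ge s_0m^{-o(1)}$ if $t_0\le L^2$, and $s\gtrsim\rho^{-2}\ge\lambda^{-2/3}$ otherwise. ∎

**Proof of Lemma 5.** Write $v_i=V_i(\tau_i)$ and $v=V(\tau)$. Then $V_i(0)=V(0)=\kappa$, and
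$$V_i'=-1+\lambda^2\|U_i\|^2/V_i^2,\qquad V'=-1+\lambda^2M_2/V^2.$$
The rescaled function $V^c(x)=cV(x/c)$ solves the second equation with $M_2(x)$ replaced by $c^2M_2(x/c)$.

Let $\zeta\lesssim\eta$ bound the relative error in $\|U_i\|^2$. As $M_2$ is decreasing, scalar comparison gives $V^{1-\zeta}\le V_i\le V^{1+\zeta}$. Since $c\tau(t)$ solves $\dot x=V^c(x)$, a second comparison gives $\tau_i=(1\pm\zeta)\tau$.

By (3), we now have $\|U_i\|^2=(1+\tilde O(\eta))M_2(\tau)$. The linear equation
$$\tfrac d{dt}v_i^2=-2v_i^2+2\lambda^2\|U_i\|^2$$
and its reference version give $v_i=(1+\tilde O(\eta))v$, which is the claim for $\rho_i$.

Finally, put $D_i=a_iv_i^2$ and $D=av^2$. By (2),
$$\dot D_i=-2D_i+2\lambda^2v_i\|U_i\|_1+2v_i^2F_i\cdot W_i,\qquad\dot D=-2D+2\lambda^2vM_1(\tau).$$
By (A1), $D_i(0)=(1+\tilde O(\eta))D(0)$. Dropping the nonnegative interference term gives $a_i\ge(1-\tilde O(\eta))a$. Therefore
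$$\int|a_i-a|=\log(\rho_i/\rho)+2\int(a-a_i)_+\lesssim\eta\,(1+\log(\rho/\sigma))\lesssim\eta.$$
Under the extra hypotheses, $F_i\cdot W_i\le\eta\lambda\|W_i\|_1$, and the same equations give the matching upper bound on $a_i$. ∎

## B. Interference before time $t_0$

We prove Proposition 7. Let $T$ be the first time at which $\|F\|_\infty\ge\eta\lambda$, or $t_0$ if that is earlier. It suffices to show that $\|F\|_\infty=o(\eta\lambda)$ on $[0,T]$.

On that interval, Corollary 6 shows that all weights are $\lesssim\rho$, and that they vanish unless $|g_{ik}|>\tau-\tilde O(\eta)$. So (G3) gives
$$\|F\|_\infty\lesssim\rho^3(1+ns/m)(1+s^2/m).\tag{8}$$
Recall that $\rho^3\le\eta^3\lambda$ and $\rho^2s\lesssim1$. The bound (8) suffices once supports are small. Before then we need cancellation.

### B.1 Few features: $n\le m^{1-\epsilon}\lambda^{3/2}$

Here $n\le m^{1/4}$. If $s\le m^{3/4}$, then (8) gives $\|F\|_\infty\lesssim\eta^3\lambda+m^{-5/8}=o(\eta\lambda)$. Assume from now on that $s\ge m^{3/4}$.

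Let $Z$ be the flow with $F$ set to zero and the same initialization. Corollary 6 also applies to $Z$. Let $H$ be the off-diagonal part of $ZZ^{\mathsf T}$. The absolute values of $Z$ depend only on those of $g$, and its signs are independent and uniform. Hoeffding's inequality and (G3) give
$$\|H\|\lesssim n\rho^2s/\sqrt m\lesssim n\rho.$$
This holds at all these times with probability $1-O(m^{-5})$. Indeed, $t_0\le m$ and $H$ moves at polynomially bounded speed, so a union bound over a polynomial grid suffices.

Put $\Delta=W-Z$. For $i\ne j$,
$$\Delta_i\cdot W_j+\Delta_j\cdot W_i=W_i\cdot W_j-H_{ij}+\Delta_i\cdot\Delta_j.$$
It follows that
$$2\langle\Delta,F\rangle=\|\Gamma\|^2-\langle\Gamma,H\rangle+\langle\Gamma,\Delta\Delta^{\mathsf T}\rangle\ge-\tfrac14\|H\|^2-\|\Gamma\|\|\Delta\|^2.$$
With $a_i^Z=1-\|Z_i\|^2$, we also have $\Delta_i\cdot(a_iW_i-a_i^ZZ_i)\le\frac12(a_i+a_i^Z)\|\Delta_i\|^2$. The subdifferential is monotone, so
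$$\tfrac d{dt}\|\Delta\|^2\le\big(2(1+\tilde O(\eta))a+\|\Gamma\|\big)\|\Delta\|^2+\tfrac14\|H\|^2.$$

Put $A=n(\lambda\sqrt m)^{-1/2}$, so that $n\lesssim A\le\lambda m^{3/4-\epsilon}$. As long as $\int\|\Gamma\|\,dt\le1$, Grönwall's inequality and $dt=\rho\,d\tau/\lambda$ give
$$\frac{\|\Delta\|^2}{\rho^2}\lesssim\int\frac{n^2\rho^3s^2}{m\lambda}\,d\tau\lesssim A^2.$$
Since $A\rho=o(1)$ and $\|Z\|_{\rm op}^2\le1+\|H\|\le2$, we get $\|\Gamma\|\le\|H\|+C\|\Delta\|\lesssim A\rho$. Then
$$\int\|\Gamma\|\,dt\lesssim\int A\rho^2\lambda^{-1}d\tau\lesssim m^{-\epsilon},$$
so the restriction on $\int\|\Gamma\|$ is never reached. Finally, Cauchy–Schwarz and (G3) give
$$\|F\|_\infty\lesssim A\rho^2\sqrt{1+ns/m}\lesssim Am^{-3/4}\le\lambda m^{-\epsilon}.$$

### B.2 Many features: $n>m^{1-\epsilon}\lambda^{3/2}$

Now (A3) forces $s_*=s_0\le m^{2/5}$. Hence $\lambda\ge\sigma$ and $m^\epsilon\le n\le m^{1-\epsilon}$.

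Put $T_1=\log(2/\delta)$. For $t\ge T_1$, Lemma 4(a) gives $s\le s_0m^\delta$. Then $ns^2\le m$, and (8) suffices. On $[0,T_1]$ we use symmetry and concentration, without assuming (G1)–(G3).

**Lemma 10.** *Let $\Omega\subset\mathbb R^{n\times m}$ have Gaussian measure at least $1/2$. Let $Y:\Omega\to\mathbb R^{p\times q}$ be $K$-Lipschitz in the Frobenius norm. Outside a subset of measure $e^{-L^2}$,*
$$\|Y-\mathbb E[Y\mid\Omega]\|_{\rm op}\le CK(\sqrt{p+q}+L).$$

*Proof.* For unit vectors $y,z$, extend $y^{\mathsf T}Yz$ to a $K$-Lipschitz function $f$ on the whole space. Gaussian concentration says that $\Pr(|f-\mathbb Ef|>Kx)\le2e^{-x^2/2}$ (Boucheron et al., 2013). In particular, $|\mathbb Ef-\mathbb E[f\mid\Omega]|=O(K)$. Take a union bound over $\frac14$-nets of the two spheres. ∎

Let $\Omega_t$ be the set of initializations whose rows lie in the unit ball and for which $\Gamma(t')\succeq-\mathrm{Id}$ at all $t'<t$. This set is invariant under row permutations and column sign flips.

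For two initializations $g,g'\in\Omega_t$, put $\Delta=W-W'$. Then
$$\langle\Gamma W-\Gamma'W',\Delta\rangle=\tfrac12\langle(\Gamma+\Gamma')\Delta,\Delta\rangle+\tfrac12\langle\Gamma-\Gamma',WW^{\mathsf T}-W'W'^{\mathsf T}\rangle\ge-\|\Delta\|^2,$$
because the positive part is a monotone function. Treating the other forces as in B.1 gives $\|\Delta(t)\|\le e^{2t}\sigma\|g-g'\|$.

Fix $t\le T_1$ and suppose $\Pr(\Omega_t)\ge3/4$. We apply Lemma 10 in four steps. After each step we restrict to the set where its bounds hold, which has the same symmetries.

1. The matrix $W(t)$ is $O(\sigma)$-Lipschitz and has conditional mean zero, by column flips. Hence $\|W\|_{\rm op}=O(1)$, and all columns have norm $\lesssim\sigma\sqrt n\le m^{-\epsilon/2}$.
2. Now $WW^{\mathsf T}$ and $\Gamma$ are $O(\sigma)$-Lipschitz. The off-diagonal entries of $WW^{\mathsf T}$ have a common conditional mean. It is at most $C/n$, since $\mathbf 1^{\mathsf T}WW^{\mathsf T}\mathbf 1\le Cn$. Hence $\Gamma_{ij}\lesssim1/n+\sigma$, and all rows of $\Gamma$ have norm $\lesssim m^{-\epsilon/2}$.
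3. The conditional mean of $\Gamma$ is $c(\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id})$ with $0\le c=o(1)$. Its fluctuation in operator norm is $\lesssim\sigma\sqrt n$. Hence $\Gamma\succeq-\frac12\mathrm{Id}$.
4. The entry $F_{ik}$ is the inner product of row $i$ of $\Gamma$ with column $k$ of $W$. So it is $\tilde O(\sigma m^{-\epsilon/2})$-Lipschitz. It is odd under flipping column $k$, and hence $|F_{ik}|\lesssim\lambda m^{-\epsilon/2}$.

These steps discard measure at most $m^{O(1)}e^{-L^2}$. Both $\Gamma$ and $F$ move at speed at most $m^6$. So the remaining initializations belong to $\Omega_{t+m^{-10}}$, and the bound on $F$ persists until that time. Induction over $O(m^{10})$ steps, starting from $\Pr(\Omega_0)\ge1-ne^{-\Omega(m)}$, completes the proof. ∎

## C. Counting clusters

We prove Lemma 8. Let $q$ be the number of contested edges in a cluster. The cluster has at most $q+1$ rows, and $q=0$ is type 1. If $q=1$ and $e>\ell_0+1$, two entries in one column exceed $b+1$. The expected number of such pairs is at most $n^2me^{-(b+1)^2}=o(\Lambda)$.

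Put $\phi(y)=x_0y+y^2/2$, so that $e^{\phi(\ell_0)}=\bar s$. The density of $|g_{ik}|$ at $x_0+y$ is at most $(\bar s/m)e^{-\phi(y)}$. Consider a shared column with $d$ contested edges, whose entries exceed $x_0$ by $y_0\ge y_1\ge\dots\ge y_d$. Including the choice of column, it contributes a factor at most
$$m(\bar s/m)^{d+1}e^{-\sum_{j\ge0}\phi(y_j)}\le(\bar s^2/m)^d\,e^{-2\sum_{j\ge1}\phi(\min\{y_j,\ell_0\})}.$$
Here we used $y_0\ge y_1$, and assigned one factor $1/\bar s$ to each $j\ge2$.

The function $z\mapsto\phi(\sqrt z)$ is subadditive. Integrate over the range allowed by (G1), and use (7). For $2\le q\le8$ and $0\le y\le\ell_0$, the expected number of clusters with $e\ge y$ is
$$\lesssim n^{q+1}(\bar s^2/m)^qe^{-2\phi(y)}\le\frac{n^2}m\,m^{-(q-1)\epsilon/2}\,\bar s^{(9-q)/4}e^{-2\phi(y)}.$$
So we may declare exceptional all such clusters with $\phi(e)\ge\frac{9-q}8\phi(\ell_0)$.

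For $z\in[0,1]$, (7) gives
$$\frac{\phi(z\ell_0)}{\phi(\ell_0)}=z-z(1-z)\frac{b-x_0}{b+x_0}\ge z-\frac1{28}.$$
Also $1-\gamma_{q+1}=(\sqrt q-1)^2/(q+1)\le(q-1)/14$ for $2\le q\le8$. The remaining clusters therefore satisfy
$$\frac e{\ell_0}<1-\frac{q-1}8+\frac1{28}\le\gamma_{q+1}-\frac1{56}.$$
Since $\gamma_r$ decreases for $r\ge2$, they are of type 3.

Finally, let $q\ge9$. Starting from any row, grow a connected subgraph by adding either an edge at an included column or a new column with two edges. Each step increases $\sum_{\text{columns}}(\text{degree}-1)$ by one. So the row lies in a subgraph for which this sum is nine, with at most ten rows. The expected number of these subgraphs is $O(n^{10}(\bar s^2/m)^9)=o(\Lambda)$. ∎

## D. Revived weights die out

We prove Proposition 9. Fix one of the clusters in question, with $r$ rows. Use $x=\tau(t)$ as the time variable, denote derivatives by primes, and put $X=W/\rho$. Then
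$$X_i'=\xi_iX_i-S_i-\sum_{j\ne i}\mu_{ij}X_j,\qquad\xi_i=\frac{a_i-a}v,\qquad\mu_{ij}=\frac{\rho^3}\lambda(X_i\cdot X_j)_+.\tag{9}$$
Write $\xi=\sum_i|\xi_i|$, $\mu=\sum_{i<j}\mu_{ij}$ and $\ell(x)=x_1-x$. By (7), $\ell(\tau_0)\ge0.999\ell_0$.

Let $E$ be obtained from $X$ by setting the owner's entry in each column to zero. By (6), $\|E(\tau_0)\|\le e+o(1)$. If $E$ ever vanishes, the supports are disjoint, and by uniqueness they stay disjoint. So it suffices to show that $E$ reaches zero.

The owned parts of different rows are orthogonal, which gives $E_i\cdot X_j+E_j\cdot X_i=X_i\cdot X_j+E_i\cdot E_j$. Hence
$$\tfrac12(\|E\|^2)'\le\xi\|E\|^2-\|E\|_1-\sum_{i<j}\mu_{ij}\,(X_i\cdot X_j+E_i\cdot E_j).\tag{10}$$
Since $\mu_{ij}X_i\cdot X_j\ge0$, we obtain in particular
$$\tfrac12(\|E\|^2)'\le(\xi+\mu)\|E\|^2-\|E\|_1.\tag{11}$$

### D.1 Interference is small on average

Let $x^*$ be the first time at which $\|E\|=L$ or $x=x_1-1$. The next lemma says that interference cannot stay large, because it would revive too many weights.

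**Lemma 11.** *On $[\tau_0,x^*]$ we have $\|X\|_\infty\lesssim1$ and $\int\xi\lesssim\eta$. For every subinterval $I$ and all $i\ne j$,*
$$\int_I\mu_{ij}\,\ell\,dx\le|I|+\tilde O(\eta).\tag{12}$$

*Proof.* Assume provisionally that $\int\mu\le L$, $|\tau_i-\tau|\le\frac12$ and $\frac12\le\rho_i/\rho\le2$. We will improve all three bounds strictly, so they persist by continuity.

Let $\tilde U_i$ be $U_i(t_0)$ soft-thresholded by $\tau_i-\tau_i(t_0)$. It satisfies (5). In the columns owned by $i$, the entries of all other rows belong to $E$. By (4) and monotonicity of the subdifferential, the distance between $U_i$ and $\tilde U_i$ on these columns is at most $2\int\mu\|E\|\le2L^2$. On the remaining columns, both have norm $O(L)$. Thus $\|U_i-\tilde U_i\|\lesssim1$.

The vector $\tilde U_i$ has $O(M_0(\tau_i))$ nonzero entries, and $s(\tau_i)\ge\eta^{-4}$. So (G2) gives the hypotheses of Lemma 5; for the $\ell_1$ bound, use Cauchy–Schwarz on the support of $\tilde U_i$. That lemma improves the two clock bounds and gives $\int\xi\lesssim\eta$. The bound on $\|X\|_\infty$ follows from (G1).

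Row $j$ owns $\gtrsim\eta^{-4}$ columns with $|g_{jk}|>x_1$. Let $z$ be the average of $\mathrm{sign}(g_{jk})f_k$ over these columns, so that $\|z\|_1=1$ and $\|z\|\lesssim\eta^2$. The estimates above give
$$X_j\cdot z\ge\ell-\tilde O(\eta),\qquad|X_l\cdot z|\le\|E\|\|z\|\lesssim\eta^2\quad(l\ne j).$$
Take the inner product of (9) with $z$ and integrate over $I$. Since $|S_i\cdot z|\le1$, this gives (12). As $\ell\ge1$, it also gives $\int\mu=O(\sqrt L)<L$. ∎

**Lemma 12.** *Put $C_{ij}=|E_i\cdot E_j|$. Uniformly over intervals $I\subset[\tau_0,x^*]$,*
$$\int_I\mu_{ij}C_{ij}\le\int_IC_{ij}/\ell+o(1).$$

*Proof.* Integrating (11) gives $\int\|E\|_1\lesssim1$. Put $\omega=\sqrt\eta$, and let $0\le x-y\le\omega$. By (9), (11) and Lemma 11, we have $\|E(x)-E(y)\|_\infty\lesssim\omega$ and $\|E(x)\|^2\le\|E(y)\|^2+\tilde O(\omega)$. Therefore
$$\|E(x)-E(y)\|^2=\|E(x)\|^2-\|E(y)\|^2-2\langle E(y),E(x)-E(y)\rangle\lesssim\omega(1+\|E(y)\|_1).$$
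Since $\|E\|\le L$, it follows that
$$C_{ij}(x)\le C_{ij}(y)+\tilde O(\sqrt\omega)(1+\|E(y)\|_1).$$

The initial part of $I$ of length $\omega$ contributes $\tilde O(\omega)$. For the other $x\in I$, average the last inequality over $y\in[x-\omega,x]$, multiply by $\mu_{ij}(x)$, and integrate. By Fubini's theorem and (12), each $y$ receives weight at most
$$\frac1\omega\int_{I\cap[y,y+\omega]}\mu_{ij}\le\frac1{\ell(y)}+\tilde O(\omega).$$
The total error is $\tilde O(\sqrt\omega)=o(1)$. ∎

### D.2 Clusters of type 3

Suppose $\|E\|\le\gamma_r\ell$. Let $y\in\mathbb R^{r-1}$ list the non-owner entries of a nonzero column of $E$, and put $u=\|y\|_1/\|y\|\in[1,\sqrt{r-1}]$. Then
$$\|y\|_1-\frac1\ell\sum_{i<j}|y_iy_j|\ge\|y\|\Big(u-\frac{\gamma_r}2(u^2-1)\Big)\ge\gamma_r\|y\|.$$
The last step holds because the bracket is concave in $u$, with endpoint values $1$ and $\gamma_r$.

Sum over columns, and apply (10) and Lemma 12. On any interval $[y_0,y_1]\subset[\tau_0,x^*]$ where $\|E\|\le\gamma_r\ell$,
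$$\|E(y_1)\|^2\le\|E(y_0)\|^2-2\gamma_r\int_{y_0}^{y_1}\|E\|+o(1).\tag{13}$$

Put $\psi(x)=\|E(\tau_0)\|-\gamma_r(x-\tau_0)$. The bound on the defect gives $\psi\le\gamma_r\ell-0.008\ell_0$. We claim that $\|E\|^2\le\psi^2+o(1)$ as long as $\psi\ge0$. If $\|E(x)\|>\psi(x)$, apply (13) from the last earlier time at which the two were equal; this gives the claim at $x$. The claim in turn keeps $\|E\|$ strictly below $\gamma_r\ell$, so the argument continues until $\psi=0$.

At that time, $\|E\|=o(1)$ and $\ell\ge0.008\ell_0\to\infty$. Over the next two time units, (12) gives $\int(\xi+\mu)=o(1)$. By (11), $\|E\|'\le(\xi+\mu)\|E\|-1$ while $E\ne0$. So $E$ reaches zero.

### D.3 Malign clusters

If $e\le0.99\ell_0$, the cluster is of type 3, since $\gamma_2=1$. So assume $0.99\ell_0\le e\le\ell_0+1$, and suppose that $E$ never vanishes.

Each column has only one non-owner, so $E_1\cdot E_2=0$. Then (10) gives
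$$\|E\|'\le\xi\|E\|-\frac{\|E\|_1+\mu X_1\cdot X_2}{\|E\|}\le\xi\|E\|-1.\tag{14}$$
Hence $\|E\|\le2\ell_0$ and $x^*=x_1-1$. We show that the decay is strictly faster on an interval of length proportional to $\ell_0$.

On $[\tau_0,\tau_0+\ell_0/3]$ we have $\ell\ge\ell_0/2$. So (12) gives $\int_I\mu\le2|I|/\ell_0+o(1)$ on its subintervals. An owned entry can grow there by at most $\int\mu\|E\|+o(1)\le2\ell_0+o(1)$. By (G1) and (7), all entries of $X$ are then at most $K\ell_0$ in absolute value, where $K\ge1$ depends only on $\epsilon$. Put
$$I=[\tau_0+\ell_0/20K,\ \tau_0+\ell_0/10K].$$

Let $p_1,p_2$ be the entries in the shared column, with row 1 the owner. We may assume both start positive. By (9), each falls by at most $0.3\ell_0+o(\ell_0)$ before the end of $I$. So $p_1,p_2\ge\ell_0/2$ on $I$.

For small $\delta$, we also have $s\le\bar se^{-x_0\ell_0/20K}\le\eta s_*$ on $I$. Lemma 4(b) then gives $t>L^2$ and $\rho^2=(1-o(1))/M_2\ge\lambda^{2/3}$. Hence $\mu\ge(X_1\cdot X_2)_+$ on $I$.

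Let $Y=\|E\|_1-p_2$ be the total size of the revived entries. Then $X_1\cdot X_2\ge\ell_0^2/4-K\ell_0Y$. There are two cases.

- If $Y\le\ell_0/8K$, then $\mu X_1\cdot X_2\ge\ell_0^4/64\ge\ell_0$.
- Otherwise, $\|E\|_1-\|E\|\ge p_2+Y-\sqrt{p_2^2+Y^2}\ge\frac12\min\{p_2,Y\}\ge\ell_0/16K$.

In both cases, (14) improves on $I$ to $\|E\|'\le\xi\|E\|-1-1/32K$. Integrating up to $x_1-1$ gives
$$\|E(x_1-1)\|\le(b-x_1)+3-\frac{\ell_0}{640K^2}.$$
By (7), the right side is negative when $\delta$ is small in terms of $\epsilon$. This contradiction proves Proposition 9. ∎
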